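\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ascend}{\textsc{Ascend}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Submodular Knapsack at Ratio $1-\ee^{-1}$:\\ A Superlinear Bounded-Error Query Lower Bound\\ and a Zero-Error Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of value queries a randomized algorithm needs to maximize a monotone submodular function on $n$ elements within the tight ratio $1-\ee^{-1}$, under a knapsack constraint with integer weights and capacity $W$. We show that:
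$(1)$ attaining this ratio with probability at least $1/2$ takes $\Omega(n^{19/18}/\log^2 n)$ queries when the weights may have polynomially many bits;
$(2)$ the ratio can be attained with probability $1$ using $n\cdot\polylog(nW)$ queries in expectation.
For $n\le W\le 2^{n^{1/19}}$, the number of queries needed per element is $(\log W)^{\Theta(1)}$. The lower bound does not apply to algorithms that attain the ratio only in expectation.
\end{abstract}

\section{Introduction}

A function $f:2^E\to\mathbb{R}_{\ge0}$ is \emph{submodular} if the marginal value $f(S\cup\{e\})-f(S)$ of an element $e\notin S$ never increases as $S$ grows. It is \emph{monotone} if all marginal values are non-negative. In the problem of \emph{monotone submodular maximization with a knapsack constraint} (MSK) we are given a value oracle for such a function on $n$ elements, weights $w:E\to\mathbb{N}_+$ and a capacity $W$. We seek a set of largest value among the \emph{feasible} sets, those with $w(S)=\sum_{e\in S}w(e)\le W$.

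For unit weights the greedy algorithm has ratio $1-\ee^{-1}$ \cite{NWF78}, and no larger constant is possible with polynomially many queries \cite{NW78}. For general weights, Sviridenko \cite{Sv04}, following Khuller, Moss and Naor \cite{KMS99}, obtained the same ratio with $O(n^5)$ queries by running greedy from every triple of elements. Kulik, Schwartz and Shachnai \cite{KSS21}, and independently Feldman, Nutov and Shoham \cite{FNS20}, showed that pairs suffice, which gives $O(n^4)$. Recently, Jiang et al.\ \cite{JCZYC26} reduced this to $O(n^2)$. They also proved that \emph{deterministic} algorithms need $\Omega(n^{4/3})$ queries, even for unit weights.

Nearly linear bounds are known for two easier tasks. For each fixed $\eps>0$, Ene and Nguyen \cite{EN19}, building on \cite{BV14}, obtain the ratio $1-\ee^{-1}-\eps$ for MSK with $O(n\log n)$ queries. For unit weights, stochastic greedy \cite{MBKVK15} obtains $1-\ee^{-1}-\eps$ in expectation with $O(n\log\frac1\eps)$ queries. One may therefore ask whether, once randomization is allowed, the tight ratio costs more for a knapsack than for a cardinality constraint. Our first result shows that it does.

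\begin{thm}\label{thm:lower}
There is a constant $C$ such that, for all integers $H\ge C$ and $n\ge CH^{18}\ln^{17}H$, there are weights on $n$ elements and a capacity $W$ with $\log W\le CH\ln H$ for which the following holds. Let $\eps=1/(C(H\ln H)^4)$. If a randomized algorithm returns a $(1-\ee^{-1}-\eps)$-approximate solution with probability at least $1/2$ for every monotone submodular $f$, then on some $f$ it makes $\Omega(nH/\ln H)$ queries in expectation.

In particular, attaining $1-\ee^{-1}$ with probability $1/2$ on all instances takes $\Omega(n^{19/18}/\log^2n)$ queries.
\end{thm}

Queries to infeasible sets are allowed. To our knowledge, this is the first superlinear lower bound for randomized algorithms at or below the ratio $1-\ee^{-1}$ for MSK. It concerns the probability of attaining the ratio, and gives no bound for algorithms whose guarantee holds only in expectation. The proof is given in Section~\ref{sec:lower}.

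The hard instances have long weights. Our second result shows that this is unavoidable.

\begin{thm}\label{thm:upper}
There is a randomized algorithm for MSK which always returns a $(1-\ee^{-1})$-approximate solution and makes $n\cdot\polylog(nW)$ value queries in expectation.
\end{thm}

Only queries are counted, and the constants are very large. The proof is given in Sections~\ref{sec:sampling} and~\ref{sec:alg}. Together, the theorems show that on instances of capacity at most $W$, where $n\le W\le2^{n^{1/19}}$, both the bounded-error and the zero-error query complexity are $n(\log W)^{\Theta(1)}$. With \cite{JCZYC26}, Theorem~\ref{thm:upper} also separates zero-error from deterministic algorithms by a polynomial factor.

Both proofs start from the viewpoint of \cite{KSS21}, in which the progress of greedy and the loss at the boundary of the knapsack are weighed against each other. Suppose the optimum has $k$ similar elements. Greedy then beats $1-\ee^{-1}$ by the worth of \emph{half} an element, since $(1-1/k)^k\approx\ee^{-1-1/(2k)}$. On the other hand, it may leave room for almost a \emph{whole} element unused. The lower bound chooses weights on $H$ separated scales so that avoiding this waste requires a separate search at each scale. The algorithm steers the unused capacity, modulo a typical weight, until it is slightly less than half an element on average.

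Several ingredients come from earlier work. Hiding the optimum from queries that meet it in few elements goes back to \cite{NW78}. Perturbations of $1-\ee^{-|S|/k}$ are used in the deterministic lower bound of \cite{JCZYC26}, and the algorithm there exploits the difference between $w$ and $1-\ee^{-w}$, as ours does. We also use sampling in the spirit of \cite{MBKVK15}, pipage rounding \cite{AS04,CCPV11}, and the idea of taking the lightest element with a guessed marginal value \cite{BV14,EN19}. Working modulo one weight is the idea behind Gomory's group relaxation \cite{Go69}.

\section{Lower Bound on the Number of Queries}\label{sec:lower}

The notation of this section is local to it, and $o(1)$ refers to $H\to\infty$. Set
\[
T=\lceil10\ln H\rceil,\quad L=(HT)^2,\quad k=100L^2+1,\quad N=k+2L,\quad \delta=\frac1{100H},\quad B=N^2,\quad U=B^{H+1}.
\]
The capacity is $W=NU$, so $\log W=O(H\ln H)$. For each \emph{level} $j\in\{1,\dots,H\}$ there are $\lfloor n/3H\rfloor$ \emph{small} elements of weight $U+B^j$, and equally many \emph{keys} of weight $LU-kB^j$. The other elements, at least $n/3$ of them, are \emph{plain} and have weight $LU$. The \emph{size} of a small element is $1/N$, and the size of any other element is $L/N$.

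For a set $S$, let $t$ be its total size, $t_j$ the total size of its small elements of level $j$, and $t_{>j}=\sum_{i>j}t_i$. Let $x_j$ be its number of keys of level $j$, and $y$ its number of plain elements. Let $\psi(v)=(\max\{0,1-v\})^3$. Fix a smooth non-increasing function $\phi$ which is $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\chi=1-\psi(y/T)$ and
\[
P(S)=0.6\,t-\sum_jx_j\,\psi(t_{>j}/\delta)+\sum_j\int_0^{t_j}\phi(v/\delta)\,dv+(t-1)\chi,
\qquad G(S)=\ee^{-t}\left(1-\frac{P(S)}N\right).
\]
The algorithm will essentially see the function $1-G$. The second term of $P$ penalizes a key unless small elements of a higher level are present. The third term rewards the first few small elements of each level. The last term will prevent a query from testing many plain elements at once.

\begin{lemma}\label{lem:feasible}
Every feasible set $S$ satisfies $G(S)\ge\ee^{-1}(1+0.37/N)$.
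\end{lemma}
\begin{proof}
Every weight is at least $U$, so $|S|\le N$. As $NkB^H<U$, we get $t\le1$. Hence the first, third and fourth terms of $P$ sum to at most $0.6+2\delta H=0.62$. If $t\le1-1/N$, the claim follows.

Suppose $t=1$. Since $L$ does not divide $N$, the set contains a small element. Let $j$ be the highest level of such an element. The keys of levels below $j$ save at most $NkB^{j-1}<B^j$ in weight, so $S$ contains a key of some level $i\ge j$. Then $t_{>i}=0$, and $P(S)\le0.62-1$.
\end{proof}

We regard $P$ and $G$ as functions of the total sizes of the $2H+1$ classes of elements. These coordinates sum to $t$, and all derivatives below are taken with respect to them on the region $t\le T+2$. A function is \emph{negligible} if it and its partial derivatives of orders one and two are uniformly $o(1)$.

The function $P/N$ is negligible. Indeed, the second term contributes $O(T/(L\delta^2))=O(1/T)$, the third $O(H/N)$, and the fourth $O(T\cdot N/(LT)^2)=O(1/T)$. Direct differentiation gives the following fact.
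\begin{quote}
$(*)$ If $p$ and its first derivatives are $o(1)$, then $\ee^{-t}(1+p)$ is positive and non-increasing. If, in addition, all second derivatives of $p$ are at least $-o(1)$, then all second derivatives of $\ee^{-t}(1+p)$ are non-negative, so it is a supermodular set function.
\end{quote}

We now plant a solution. Fix a level $j$, and let $O$ consist of $k$ small elements of level $j$, one key $s$ of level $j$, and one plain element $h$. Then $w(O)=W$. Write
\[
\psi_j=\psi(t_{>j}/\delta),\qquad\phi_j=\phi(t_j/\delta),\qquad\beta_j=\psi_j(1-\phi_j),\qquad\lambda=1-\ee^{-L/N}.
\]
If $\beta_j>0$ then $t_j>\delta>t_{>j}$. Thus \emph{for any given set, $\beta_j>0$ for at most one level $j$}.

For $A\subseteq E\setminus O$, let $m(A)=G(A)-G(A+e)$, where $e$ is a small element of level $j$. With all quantities evaluated at $A$, define
\begin{align*}
m_s&=G(A)-G(A+s),&\tilde m_s&=\lambda G-\ee^{-t}\psi_j/N,\\
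m_h&=G(A)-G(A+h)+\ee^{-t}\beta_j(1-\chi)/N,&\tilde m_h&=\lambda G+\ee^{-t}(\beta_j-\chi-0.01)/N.
\end{align*}

\begin{lemma}\label{lem:marginals}
For $t\le T+1$ these five functions are positive and non-increasing, and $\tilde m_s,\tilde m_h$ are supermodular. Moreover,
\[
\tilde m_s\le m_s,\qquad\tilde m_h\le m_h,\qquad km+\tilde m_s+\tilde m_h\ge G.
\]
\end{lemma}
\begin{proof}
For an element $e$ of size $\ell$ let $\Delta_e=P(A+e)-P(A)$. Then
\begin{equation}\label{eq:marg}
G(A)-G(A+e)=(1-\ee^{-\ell})G(A)+\ee^{-t-\ell}\Delta_e/N.
\end{equation}
Since $P/N$ is negligible, $\Delta_e/(N\ell)$ and its first derivatives are $o(1)$. Also $\lambda N=(1-o(1))L$, and $\psi_j/L$ and $\beta_j/L$ are negligible. The function $-\chi/L$ and its derivative are $o(1)$, and its second derivative is non-negative. The first assertions now follow from $(*)$.

We have $\Delta_s\ge-\psi_j$ and $\Delta_h\ge-3/T$. By \eqref{eq:marg}, this gives $\tilde m_s\le m_s$ and $\tilde m_h\le m_h$. For a small element $e$ of level $j$ we have $N\Delta_e\ge0.6+\phi_j+\chi-o(1)$. Finally,
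\[
k(1-\ee^{-1/N})+2\lambda\ge1-\frac k{2N^2}-\frac{L^2}{N^2}\ge1-\frac{0.51}N.
\]
Since $G=\ee^{-t}(1+o(1))$, we obtain
\[
N\ee^{t}(km+\tilde m_s+\tilde m_h-G)\ge-0.51+(0.6+\phi_j+\chi)-\psi_j+(\beta_j-\chi-0.01)-o(1).
\]
The right-hand side is positive because $\beta_j\ge\psi_j-\phi_j$.
\end{proof}

For $S\subseteq E$, let $A=S\setminus O$, and let $b$ be the number of small elements in $S\cap O$. Put
\[
G_0=G(A)-\sum_{o\in\{s,h\}\cap S}m_o(A),\qquad G_1=G_0-m(A),\qquad G_k=\sum_{o\in\{s,h\}\setminus S}\tilde m_o(A).
\]
Define $g(S)=G_0$ if $b=0$, and $g(S)=\frac{(k-b)G_1+(b-1)G_k}{k-1}$ if $b\ge1$. The objective function is
\[
f_O(S)=1-\max\{g(S),N^{-2}\}\ \text{ if }t(A)\le T,\qquad f_O(S)=1-N^{-2}\ \text{ otherwise.}
\]

\begin{lemma}\label{lem:planted}
The function $f_O$ is monotone and submodular, $f_O(\emptyset)=0$ and $f_O(O)=1-N^{-2}$.
\end{lemma}
\begin{proof}
The two values are immediate. We first show that $g$ is non-increasing and supermodular where $t(A)\le T+1$, treating the three kinds of elements in turn.

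Each of $m,m_s,m_h$ is $\ee^{-t}$ times a negligible function. By $(*)$, $G_0$ and $G_1$ are non-increasing and supermodular in $A$. So is $G_k$, by Lemma~\ref{lem:marginals}, and therefore so is $g$.

Adding $o\in\{s,h\}$ decreases $g$ by a convex combination of $m_o$ and $\tilde m_o$, in which the coefficient of $\tilde m_o$ is non-decreasing in $b$. This decrease is positive, non-increasing in $A$ and in $b$, and independent of the other element of $\{s,h\}$.

Adding a small element of $O$ decreases $g$ by $m$ if $b=0$, and by $(G_1-G_k)/(k-1)$ otherwise. Both quantities are positive and non-increasing in $A$, the second by $(*)$. By Lemma~\ref{lem:marginals},
\[
G_1-G_k\le G-m-\tilde m_s-\tilde m_h\le(k-1)m,
\]
so the decrease is non-increasing in $b$ as well. This covers all pairs of elements.

Truncating a monotone submodular function at a constant keeps it monotone and submodular. For $T-1\le t(A)\le T+1$ we have $g(S)\le G(A)\le2\ee^{-t(A)}\le N^{-2}$, so the two formulas for $f_O$ agree there. As two elements have total size less than $1$, the lemma follows.
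\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_0(S)=1-\max\{G(S),N^{-2}\}$ if $t(S)\le T$, and $f_0(S)=1-N^{-2}$ otherwise. Choose $j$ uniformly, and then choose $O$ uniformly. Fix a set $S$. By construction, $f_O(S)\ne f_0(S)$ is possible only if $|S|\le(T+1)N$ and one of the following two events occurs.

The first event is that $h\in S$, $\beta_j(S)>0$, and $S$ has at most $T$ plain elements. At most one level has $\beta_j(S)>0$, so its probability is at most $3T/(nH)$.

The second event is that $|S\cap O|\ge2$. Given $j$, a fixed pair of elements lies in $O$ with probability at most $(4kH/n)^2$, and this is possible for at most one value of $j$. The event thus has probability $O(T^2N^4H/n^2)$. This is $O(T/(nH))$, since $N^4H^2T=O(H^{18}\ln^{17}H)$.

By Lemma~\ref{lem:feasible}, a feasible set with $f_O(S)=f_0(S)$ is not a $(1-\ee^{-1}-\frac1{10N})$-approximation for $f_O$. Here $N=\Theta((H\ln H)^4)$. Suppose an algorithm attains this ratio with probability $1/2$ using $q$ queries in expectation. If we stop it after $4q$ queries, it still succeeds with probability $1/4$. Fix its random choices and run it on $f_0$. It can succeed on $f_O$ only if $f_O$ and $f_0$ differ on one of the queries of this run or on its output. Hence $(4q+1)\cdot O(T/(nH))\ge1/4$, as required. For the last statement take $H=\lfloor n^{1/18}/\ln n\rfloor$.
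\end{proof}

\section{The Sampling Procedure}\label{sec:sampling}

We turn to Theorem~\ref{thm:upper}. Discard the elements heavier than $W$, add worthless elements of weights $1,2,4,\dots$ up to $W$, and divide all weights by $W$. From now on $n$ counts the new elements too, the capacity is $1$, and $O$ is an optimal solution with $w(O)=1$. We allow multisets, in which a repeated element adds weight but no value. For a target $\tau>0$ let $g(S)=\max\{0,1-f(S)/\tau\}$.

\begin{prop}\label{prop:decision}
There are a constant $c>0$ and an algorithm which, given $\tau$, makes $n\cdot\polylog(nW)$ queries in expectation and returns a feasible set $S$. If $\tau\le f(O)$, then always $g(S)\le\ee^{-1-c/n}$.
\end{prop}

Theorem~\ref{thm:upper} follows by bisection. The best singleton determines $f(O)$ within a factor $n$. Hence $O(\log n)$ calls find a target $\tau$ which succeeds and a target at most $(1+\frac c{4n})\tau$ which fails, and therefore exceeds $f(O)$. The solution for $\tau$ has value at least $(1-\ee^{-1})f(O)$.

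In the analysis we assume $\tau\le f(O)$. To \emph{guess} a quantity means to try all its possible values. A guess is abandoned as soon as the algorithm observes something that is impossible for a correct guess, so the query bounds hold in all cases.

A \emph{state} $x$ is a fixed multiset together with $O(1)$ independent \emph{blocks}. A block is present with some probability, and then contributes a uniformly random member of a list of $O(1)$ elements. A state has $O(1)$ \emph{outcomes}, all of which we query. Let $g(x)$, $w(x)$ and $m_e(x)$ be the expectations of $g(S)$, $w(S)$ and $g(S)-g(S+e)$ over the outcomes. The \emph{surplus} of $x$ is
\[
s(x)=-\ln g(x)-w(x).
\]
Since $1-g$ is monotone and submodular and $g(O)=0$,
\begin{equation}\label{eq:gap}
\sum_{o\in O}m_o(x)\ge g(x).
\end{equation}

A \emph{fair rounding} is a sequence of random steps of the following kinds: drawing the element of a block, or changing without bias the probability of one block, or the probabilities of two blocks along a line of negative slope. Along such a line $g$ is concave \cite{CCPV11}, so $\ell=-\ln g$ satisfies $\ell''\ge(\ell')^2$. By Jensen's inequality, a fair rounding does not decrease the expected surplus. To \emph{pair} two blocks of probability $1/2$ means to keep exactly one of them, chosen uniformly. This is a fair step.

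Algorithm~\ref{alg:ascend} is given a potential $\Phi$ on states and at most one \emph{move} for each element $e$. The change in $\Phi$ caused by this move is $\gain(e)$, which is $0$ if $e$ has no move. We write $z^+=\max\{z,0\}$.

\begin{algorithm}[h]
\DontPrintSemicolon
\Repeat{the stopping condition of the caller holds}{
With probability $1/n$ compute all gains, and \emph{stall} (return) if $\sum_{e\in E}\gain(e)^+\le\gamma$.\;
Draw $e\in E$ uniformly, and perform its move if $\gain(e)>0$.\;}
\caption{\ascend{} with potential $\Phi$ and threshold $\gamma$}\label{alg:ascend}
\end{algorithm}

\begin{lemma}\label{lem:ascend}
Until it stalls or its moves have gained $\Gamma$, \ascend{} makes $O(n(1+\Gamma/\gamma))$ queries in expectation.
\end{lemma}
\begin{proof}
An iteration makes $O(1)$ queries in expectation. If the sum of the positive gains is at most $\gamma$, it stalls with probability $1/n$. Otherwise, its expected gain, truncated at $\gamma$, is at least $\gamma/n$.
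\end{proof}

The following case is treated in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:heavy}
For every $\rho_0>0$ there is $c'>0$ such that, if $O$ has an element of weight at least $\rho_0$, then $O(n\log n)$ queries suffice to find a feasible $S$ with $g(S)\le\ee^{-1}-c'$.
\end{lemma}

Fix $\eps=10^{-8}$, and guess $\rho\ge1/(2n)$ such that $\rho\le\sum_{o\in O}w(o)^2\le(1+\eps)\rho$. By Lemma~\ref{lem:heavy} we may assume $\rho<\rho_0$, where $\rho_0$ is chosen after all other constants. The notation $o(1)$ refers to $\rho\to0$, and $C$ denotes constants depending only on $\eps$. Let $r=\sqrt\rho$, and discard the elements heavier than $2r$.

A feasible set is \emph{good} if $-\ln g(S)\ge1+\eps\rho$. It suffices to find a good set. We may therefore assume that no queried set is good, so all feasible queried sets have $g\ge\ee^{-1}-\rho$.

Cut $(0,2\rho]$ into intervals of length $\eps\rho/10$. Guess the first interval $J$ such that the elements of $O$ with weights in $J$ weigh at least $\beta=\eps^2/20$ in total. It exists by Markov's inequality. The elements of $O$ below $J$ weigh at most $\eps$ in total, and hence $\sup J\le(1+3\eps)\rho$.

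\begin{lemma}\label{lem:greedy}
Let $Y\subseteq E$ with $w(O\cap Y)\ge1/2$, and let $|\alpha|\le0.1$, $s(S_0)\ge0$ and $w(S_0)\le t^*\le1-2r$. Suppose that every feasible queried $S\supseteq S_0$ satisfies
\[
\sum_{o\in O\cap Y}m_o(S)/g(S)\ge\sum_{o\in O\cap Y}\big(1-\ee^{-(1+\alpha)w(o)}\big).
\]
Then $O(n\log n)$ expected queries suffice to add elements of $Y$ to $S_0$ until its weight first reaches $t^*$, so that the resulting set $S$ has $s(S)\ge s(S_0)+\alpha(w(S)-w(S_0))-\eps\rho$.
\end{lemma}
\begin{proof}
Run \ascend{} with potential $s-\alpha w-\gamma(1-w)$ and threshold $\gamma/5$, starting with $\gamma=\eps\rho$. A move adds an element of $Y$. While $\gamma<1/4$, double $\gamma$ whenever the potential has gained $\gamma$ since the last doubling. A doubling costs at most $\gamma$, so the potential never falls below its initial value.

For $o\in Y$ we have $m_o/g\le1-\ee^{-(1+\alpha-\gamma)w(o)}+\gain(o)^+$. By the hypothesis, the positive gains sum to at least $\gamma/4$, so there is no stall. The potential is at most $2$. By Lemma~\ref{lem:ascend}, each value of $\gamma$ therefore costs $O(n)$ queries.
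\end{proof}

For $\phi\ge r$, a feasible set $S$ is \emph{$\phi$-flat} if $g(S)\le\ee^{-1}+\phi$ and $\sum_{o\in O}(m_o(S)-w(o)/\ee)^+\le\phi$. In this case \eqref{eq:gap} and submodularity give, for every $S'\supseteq S$,
\begin{equation}\label{eq:deficit}
\sum_{o\in O}\big(w(o)/\ee-m_o(S')\big)^+\le\phi+\ee^{-1}-g(S').
\end{equation}

\begin{lemma}\label{lem:fill}
Let $S$ be $\phi$-flat and $w(O\cap Y)\ge\beta/2>1-w(S)$. One scan of $Y$ extends $S$, by elements of $Y$, to a feasible set $S'$ with $1-w(S')<\max_{e\in Y}w(e)$ and $s(S')\ge s(S)-\frac{20\phi}\beta(1-w(S))$.
\end{lemma}
\begin{proof}
Add each $e\in Y$ with $m_e\ge(\ee^{-1}-5\phi/\beta)w(e)$, and stop at the first such element which does not fit. An addition increases $-\ln g$ by at least $m_e/g(S)$, which gives the bound on $s(S')$. If the threshold is not positive, the scan clearly stops. Otherwise, if it did not stop, the elements of $O\cap Y$ would contribute at least $2.5\phi$ to the left-hand side of \eqref{eq:deficit}, a contradiction.
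\end{proof}

\begin{lemma}\label{lem:win}
Let $\Delta=(4+40/\beta)r$. There is a constant $C_1\ge4$ such that, given a set of weight at most $1-\Delta$ and surplus at least $C_1\rho$, a good set can be found with $O(n\log n)$ expected queries.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:greedy} with $Y=E$, $\alpha=0$ and $t^*=1-\Delta$. Then let $\gamma$ run through the numbers $2^ir$, from the least one above $2$ down to $r$. For each value, scan $E$ and add $e$ whenever this increases $s$ by at least $\gamma w(e)$. Interrupt the process once the weight reaches $1-2r$. If this happens in the first scan, the set is good.

Otherwise, let $\gamma$ be the last value used. A scan with a value at most $2\gamma$ was completed, so the set is $(\gamma+\Delta)$-flat. Apply Lemma~\ref{lem:fill} to the elements with weights in $J$. At most $2\rho$ of the capacity remains unused. If the process was interrupted, it gained at least $\gamma(\Delta-4r)=40\gamma r/\beta$, while the last step loses at most $40(\gamma+\Delta)r/\beta$. If it was not, then $\gamma=r$. In both cases the net loss is at most $40\Delta^2/\beta$, which is $C\rho$.
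\end{proof}

From now on we also assume that no queried set meets the hypothesis of Lemma~\ref{lem:win}. If one does, we apply the lemma and are finished with the current guess of $\rho$ and $J$. The next lemma shows that the only remaining case is that the optimal weights are close to a lattice.

\begin{lemma}\label{lem:modulus}
With $O(n\log n)$ expected queries we find either a good set, or a number $\mu\in J$ with $\mu\ge\rho/4$ such that $z(e)=\operatorname{dist}(w(e)/\mu,\frac12\Z)$ satisfies $\sum_{o\in O}z(o)\le C_2/r$. Here $C_2$ depends only on $\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap} and the definition of $\rho$, Lemma~\ref{lem:greedy} applies with $Y=E$ and $\alpha=0.49\rho$. Use it from $\emptyset$ with $t^*=1-\Delta-6r$. Then scan $E$, adding $e$ whenever this increases $s$ by at least $C_1rw(e)$. By our assumption, the scan adds weight less than $r$. From then on, $m_e\le(\ee^{-1}+Cr)w(e)$ for all $e$.

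Let $\vartheta$ be a small constant. The elements of $O$ heavier than $\vartheta r$ weigh at most $2r/\vartheta$ in total. Hence Lemma~\ref{lem:greedy} applies to $Y=\{e:w(e)\le\vartheta r\}$ with $\alpha=-C\rho/\vartheta$ and $t^*=1-2\vartheta r$. We obtain a $Cr$-flat set $S$ with $s(S)\ge0.48\rho$ and $\vartheta r\le1-w(S)\le2\vartheta r$, where $C$ does not depend on $\vartheta$. If $\sup J\le\rho/3$, Lemma~\ref{lem:fill} gives a good set.

Otherwise, make two more scans, ignoring the capacity. They add weight less than $r$, so the right-hand side of \eqref{eq:deficit} stays at most $Cr$. The first scan adds elements with $w(e)\in J$ and $m_e\ge(\ee^{-1}-Cr)w(e)$ until the added set $F$ has $w(F)\ge2\vartheta r$. For a suitable $C$ it succeeds, as in Lemma~\ref{lem:fill}. Let $\mu$ be the average weight in $F$. The second scan adds elements with $w(e)\le z(e)\vartheta r/9$ and $m_e\ge w(e)/\ee-\eps\rho z(e)$ until the added set $X$ has $z(X)\ge8$. If it fails, then \eqref{eq:deficit} gives
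\[
\sum_{o\in O}z(o)\le8+\frac9{\vartheta r}+\frac{Cr}{\eps\rho},
\]
and we return $\mu$.

Suppose it succeeds. Split $X$ according to whether $w(e)/\mu\bmod1$ lies in $(0,0.4]$, $(0.4,0.5)$, $(0.5,0.6)$ or $[0.6,1)$. One part has total $z$ at least $2$. Adding its elements singly (first and last case) or two at a time (middle cases) goes around $\mathbb R/\Z$ in steps of length at most $0.4$. Hence there are $X'\subseteq X$ and $0\le i\le|F|$ with $1-w(S)-w(X')-i\mu\in[0,0.4\mu]$.

Exchanging elements one by one, from the $i$ lightest in $F$ to the $i$ heaviest, gives $F'\subseteq F$ with $w(F')\in[i\mu-\eps\rho,i\mu]$. By submodularity, $S\cup X'\cup F'$ has surplus at least $(0.48-C\vartheta-30\eps)\rho$. It leaves at most $0.41\rho$ unused, so it is good.
\end{proof}

\section{A Zero-Error Algorithm}\label{sec:alg}

Let $\mu$ be given by Lemma~\ref{lem:modulus}. We will end with elements of weight almost exactly $\mu$, so what matters is the unused capacity modulo $\mu$. A bounded number of optimal elements will be imitated individually, and the effect of all others will be controlled through a single statistic.

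We use constants $\delta,A,K,\theta,\eps_1,\kappa,M$, chosen in this order. The constants $\delta,\theta,\eps_1$ are sufficiently small, and the others are sufficiently large. The constant $A$ is a function of $\delta$, and $C_\delta$ denotes constants depending only on $\eps$ and $\delta$. Constants in $O(\cdot)$ may depend on all of these. An element is \emph{light} if $w(e)\le\theta r$, and $\{v\}$ is the fractional part of a number $v$.

\subsection{The structure of the optimum}

\begin{lemma}\label{lem:structure}
There are an integer $1\le d\le C_\delta$, a partition $O=R\cup Q$ with $|Q|$ bounded in terms of $\delta,K,\theta$, a set of at most $A$ \emph{absorbers} in $Q$, and a number $a\in[\Omega(1/W),1]$ with the following properties. Let $N(e)$ be a point of $\frac1d\Z$ nearest to $w(e)/\mu$, and put
\[
D=N(R)/w(R),\qquad u_0(e)=N(e)-Dw(e),\qquad\sigma^2=\sum_{o\in R}u_0(o)^2.
\]
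\begin{enumerate}
\item[(a)] The absorbers and the elements of $R$ are light. Also $|D-1/\mu|\le2C_2/r$, $\sigma^2\le3C_2/r$ and $\sum_{o\in R}|u_0(o)|\le C_\delta a/r$.
\item[(b)] One of the following cases holds.
\begin{enumerate}
\item[1.] $a=\min\{\sigma,1\}$, and $|u_0|\le\delta a/2$ on $R$.
\item[2.] $\sigma=0$ and $a=\min\{\eps,1/(10W)\}$.
\item[3.] $\sigma\le a/K$, and $Q$ has four non-absorbers $o_1,\dots,o_4$ on which $u_0$ has the same sign, with $|u_0(o_1)|\le\delta$, $|u_0(o_i)|\ge8|u_0(o_{i+1})|$ and $|u_0(o_4)|=10a$.
\end{enumerate}
\item[(c)] Give each absorber $o$ two blocks of probability $1/2$. For every $\lambda\in\frac1d\Z$ there is a fair rounding, leaving $n_o$ of these two blocks present, such that with probability at least $1-\eps$,
\[
\sum_o(1-n_o)Dw(o)\in\lambda+\Z+[-\delta a,\eps].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=\lceil100/\delta^2\rceil$. Choose $A_0$ so that a simple random walk reaches $2\nu$ within $2A_0$ steps with probability at least $1-\eps/\nu$. Let $A=A_0\lceil\log_2\nu\rceil$, and let $B$ be large in terms of $K$. Cut $\mathbb R/\Z$ into arcs of length $1/(A\nu)$, and place each light $o\in O$ at $w(o)/\mu$. An arc is \emph{frequent} if it receives at least $A_0+B$ elements. Let $R_0$ be the set of elements in frequent arcs. It misses at most $2/\theta^2+A\nu(A_0+B)$ elements of $O$.

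By Dirichlet's theorem, the center of each frequent arc is within $1/(q\nu)$ of a reduced fraction $p/q$ with $q\le\nu$. Start with $d_0=1$. While $d_0<\sqrt\nu$ and some frequent arc has $q\nmid d_0$, \emph{select} this arc and replace $d_0$ by $\operatorname{lcm}(d_0,q)$. At most $\log_2\nu$ arcs are selected. Let $d=d_0$ if finally $d_0<\sqrt\nu$, and $d=2d_0$ otherwise.

In the first case, $|N(o)-w(o)/\mu|\le2/\nu<1/(4d)$ on $R_0$. In the second case, $d$ is even and at least $\sqrt\nu$. Thus in both cases $|N(o)-w(o)/\mu|\le\min\{z(o),\delta/10\}$ on $R_0$.

For $X\subseteq R_0$ missing $O(1)$ elements, define $D^X,u^X,\sigma^X$ as in the statement, with $X$ in place of $R$. Lemma~\ref{lem:modulus} gives $|D^X-1/\mu|\le2C_2/r$. Hence $|u^X|\le\delta/2$ on $R_0$ and $\sum_{o\in X}|u^X(o)|\le3C_2/r$. Removing $O(1)$ elements from $X$ changes $D^X$ by $O(\sigma^X)$. It therefore changes the vector $(u^X(o))_{o\in O}$ by only $O(r\sigma^X)$ in Euclidean norm.

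For $i=0,1,\dots,B-1$, write $\sigma_i=\sigma^{R_i}$. Stop if $|u^{R_i}|\le\sigma_i/K$ on $R_i$. Otherwise, remove an element violating this bound to obtain $R_{i+1}$, and note that $\sigma_{i+1}\le(1-\frac1{3K^2})\sigma_i$. From the final set take $A_0$ elements of each selected arc as absorbers, and let $R$ be the rest.

If we stopped with $\sigma_i>0$, then $|u_0|\le4\sigma/K$ on $R$ and on the absorbers, and Case~1 holds. If we stopped with $\sigma_i=0$, Case~2 holds. If we did not stop, the element removed at step $i$ has $|u_0|\in[\sigma_i/2K,2\sigma_i]$. Among the elements removed at steps $\lfloor jB/8\rfloor$, $1\le j\le7$, four have the same sign, and Case~3 holds. In all cases, if $a<1$ then $|u_0|\le4a/K$ on the absorbers.

A nonzero value of $|u_0|$ is at least $1/(dW)$, so $a=\Omega(1/W)$. We have $u_0(R)=0$, and $u_0(o)>0$ implies $w(o)\ge\mu/(2d)$. By Cauchy--Schwarz, $\sum_R|u_0|\le2\sigma\sqrt{2d/\mu}$. This completes (a).

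For (c), any multiple of $1/d_0$ is congruent modulo $1$ to a sum $\sum_ik_ip_i/q_i$ over the selected arcs, with $0\le k_i<q_i$. In arc $i$, round the blocks one at a time until the absent ones outnumber the present ones by $2k_i$, and pair the rest. This succeeds in all arcs with probability at least $1-\eps$. The sum in (c) then differs from the chosen multiple, modulo $1$, by at most
\[
1/\nu+2AC_2\theta+(\log_2\nu)/\nu\le\delta/4.
\]
If $d_0\ge\sqrt\nu$, choose a multiple in $\lambda+[\delta/4,\delta/2]$. Otherwise choose $\lambda$ itself, which suffices if $a=1$. If $a<1$, then $\sum(1-n_o)N(o)\equiv\lambda$ exactly, and the error is at most $4Aa/K\le\delta a$.
\end{proof}

In Case~3 the following rounding creates room in the knapsack.

\begin{lemma}\label{lem:four}
Give each $i\in\{1,\dots,4\}$ two blocks of probability $1/2$. There is a fair rounding, leaving $n_i$ of them present, such that with probability more than $0.6$ some $n_i$ differs from $1$ and the first such $n_i$ is $2$. The same holds with $0$ in place of $2$.
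\end{lemma}
\begin{proof}
Let $p_m$ be the success probability of the following procedure on $m$ indices. Round the first block of index $1$. If it is present, pair the second block of each index with the first block of the next, and round the last block alone. This succeeds with probability $1-2^{-m}$. If it is absent, round the second block of index $1$, and if that is present, recurse. Thus $p_m=\frac12(1-2^{-m})+\frac14p_{m-1}$ with $p_0=0$, so $p_4=155/256$. For the second claim, exchange the roles of present and absent.
\end{proof}

We guess $d$, $|Q|$, the number of absorbers and the case in (b). We also guess $a$ and, in Case~1, $\Lambda=\max\{1,\sigma^2\}$, up to a factor $1+\delta^2$ and so that one of them equals $1$. The estimates below have room for this error, so we keep the same letters. There are $O(\log(nW))$ guesses. It remains to find $D$.

\subsection{Trials}

A \emph{trial} has an estimate $\hat D$ and a scale $b\in[a,1]$. It is either a \emph{diffusion} trial, for which Case~1 holds and $b=a$, or a \emph{tracking} trial, for which $b\le\eps$ and $\sigma\le b/K$. In a tracking trial we set $\Lambda=1$. We only run trials with
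\begin{equation}\label{eq:admissible}
|\hat D-D|\le\delta^2b/r.
\end{equation}
Let $u(e)=N(e)-\hat Dw(e)$. An element is \emph{eligible} if it is light and $|u(e)|\le\delta b$. By Lemma~\ref{lem:structure} and \eqref{eq:admissible}, all of $R$ is eligible, light elements have $\Lambda w(e)\le\delta$, and $\hat D\mu=1+o(1)$. Furthermore,
\begin{equation}\label{eq:moments}
u(R)=(D-\hat D)w(R),\qquad\sum_R\frac{|u|}b\le\frac{C_\delta}r,\qquad
\sum_R\frac{u^2}{b^2}\ \begin{cases}=(1\pm\delta)\Lambda&\text{in diffusion,}\\ \le\delta&\text{in tracking.}\end{cases}
\end{equation}

Let $Y=\{e:|\hat Dw(e)-1|\le C_\delta br\}$, with a sufficiently large constant. Then $w(O\cap Y)\ge\beta/2$. Indeed, among the elements of $R$ with weights in $J$, those with $N\ne1$ have $z\ge1/(2d)$ and so weigh $o(1)$ in total. Those with $|u|>C_\delta br$ weigh at most $\beta/4$ in total, by \eqref{eq:moments}.

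\paragraph{The state.}
The \emph{bulk} of the state $x$ consists of eligible elements. All of them are surely present, except for at most two \emph{fluid} elements, each forming its own block. We write $u$ for the expected sum of $u(e)$ over the bulk, and $t=w(x)$. In addition, each $o\in Q$ has two blocks called \emph{slots}. Slot $j$ has a list of $My_j$ elements and is present with probability $y_j/2$. Initially everything is empty.

\paragraph{The potential.}
We use
\[
\Phi=s(x)-\mu\big(U(u,t)+\Pi\big).
\]
Until the slots are rounded, $\Pi=\kappa\sum_j(y_j-t)^2$. Afterwards $\Pi=C_3|Q|(1-t)$, with $C_3$ from Lemma~\ref{lem:book}. The function $U$ estimates the final unused capacity minus the surplus still to be earned. Let $c_*=\frac12-10\eps$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. In a tracking trial,
\[
U=\chi(u/b)-c_*(1-t).
\]

For a diffusion trial, take smooth $1$-periodic functions $\varphi$ and $\psi$ as follows, with derivatives of order $i\le8$ bounded by $Cb^{-i}$. We require $\{u-4\eps b\}\le\varphi(u)\le2$, and $\varphi(u)=\{u\}$ when $\{u\}\ge5\eps b$. We require $0\le\psi\le0.1$, $\psi=0.1$ on $[0.006b,0.009b]$, and $\psi=0$ outside $[0.005b,0.01b]+\Z$. Let $P_v\varphi(u)=\Ex\,\varphi(u+b\sqrt v\,\mathcal N)$, where $\mathcal N$ is standard normal. With $V=\Lambda(1-t)$ and $v_0=10^{-4}$, set
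\[
U=P_V\varphi(u)-P_{V-v_0}\psi(u)+\eps(1-\ee^{-V})-c_*(1-t).
\]
The first time that $V\le v_0+\delta$, we \emph{switch}. If $\psi(u)=0$, we drop the term containing $\psi$. Otherwise the trial becomes \emph{frozen} at the current value $u^*$ of $u$, and from then on
\[
U=0.02+\chi\big(400(u-u^*)/b\big)+10\eps V.
\]

In the variables $(u/b,V)$, the terms $P_V\varphi$ and $P_{V-v_0}\psi$ satisfy the heat equation $\partial_V=\frac12\partial_{u/b}^2$. Their partial derivatives of orders one to three are bounded by $C\ee^{-V}$. This is clear if $\Lambda=1$, and follows from the Fourier series if $b=1$.

\begin{lemma}\label{lem:initial}
Initially $U\le-8\cdot10^{-5}$, and the switch increases $U$ by at most $\eps$.
\end{lemma}
\begin{proof}
Only diffusion trials need a proof. By symmetry, $\{b\sqrt\Lambda\,\mathcal N\}$ has mean $1/2$, and its density is at most $2/b$. Hence $P_\Lambda\varphi(0)\le\frac12+20\eps$. The density of $\{b\sqrt{\Lambda-v_0}\,\mathcal N\}$ on $[0,0.01b]$ is at least $0.3/b$, so $P_{\Lambda-v_0}\psi(0)\ge9\cdot10^{-5}$. This proves the first claim.

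At the switch, $v_0\le V\le v_0+\delta$ (see the proof of Lemma~\ref{lem:book}). If $\psi(u)=0$, the dropped term is at most $C\delta$. Otherwise $\{u\}\in[0.005b,0.01b]$, so $P_V\varphi(u)\ge0.97\Pr[-3\le\mathcal N\le-1]>0.15$. In this case $U$ decreases.
\end{proof}

\paragraph{The moves.}
In \ascend{}, run with threshold $\eps\delta\mu$, the move of an eligible element adds it to the bulk. In a frozen trial it is added as a fluid element with probability $\delta$ instead. If two fluid elements then have values $u(e)$ of the same sign, counting zero as positive, we perform a \emph{pipage step}. This step changes their probabilities along a line which keeps $u$ fixed, and goes to the end of the line with larger $\Phi$. If both values are zero, only one probability is changed. To \emph{settle} the fluid elements means to round them in the way that maximizes $\Phi$.

For each $o\in Q$ the trial guesses an interval of length $\eps/(2|Q|)$ containing $\{\hat Dw(o)\}$. A \emph{slot move} for a slot $j$ of $o$ considers the elements $e$ with $\{\hat Dw(e)\}$ in this interval, which are light if $o$ is an absorber, and satisfy
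\begin{equation}\label{eq:slot}
m_e/g-w(e)\ge\mu\kappa\big(4(y_j-t)+2/M\big).
\end{equation}
It appends to the list one of them with the smallest $\{\hat Dw(e)\}$.

The trial is given in Algorithm~\ref{alg:trial}, where $\theta'=(2A+10)\theta$. A branch is abandoned if $\Phi<-2\mu$, if its slot move has no candidate, or if it stalls after Step~\ref{st:round}.

\begin{algorithm}[h]
\DontPrintSemicolon
Run \ascend{} until $t\ge1-\eps_1$. At each stall, branch over all slots, perform the slot move, and resume.\label{st:first}\;
Branch over all ways to make each slot empty, or a sure element of its list, or (for absorbers only) one element of its list with probability $1/2$.\label{st:round}\;
Run \ascend{} until $t\ge1-\Delta-10r$, and settle. Scan the eligible elements, adding $e$ surely to the bulk if this increases $\Phi$ by at least $2C_1rw(e)$. Compute all marginals.\label{st:scan}\;
Run \ascend{} until $t\ge1-\theta'r$ or $\Phi\ge C_\delta\mu$, for a large constant $C_\delta$, and settle. Apply the scan of Lemma~\ref{lem:fill}, with the set $Y$ and $\phi=C_\delta r$, to every outcome.\label{st:last}\;
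\caption{A trial}\label{alg:trial}
\end{algorithm}

\begin{lemma}\label{lem:book}
The following hold in every branch.
\begin{enumerate}
\item[(a)] During Step~\ref{st:first}, $|y_j-t|\le C/\sqrt\kappa$.
\item[(b)] At every stall and at the end of Step~\ref{st:scan}, all $e$ satisfy $m_e/g-w(e)\le C_3\mu$, where $C_3$ depends only on $\eps$.
\item[(c)] Pipage steps do not decrease $\Phi$. A settling decreases it by at most $\eps\mu$, and a slot move by $o(\mu)$.
\end{enumerate}
A trial makes $O(n)$ queries in expectation.
\end{lemma}
\begin{proof}
As $U\ge-1$, we have $s(x)\ge\Phi-\mu\ge-3\mu$. If all outcomes of a state weigh at most $1-\Delta$, then its surplus is less than $C_1\rho$, by Jensen's inequality and the assumption following Lemma~\ref{lem:win}. This gives (a), and shows that the scan in Step~\ref{st:scan} adds weight less than $r$. Applied to $x+e$, it gives (b) up to the end of Step~\ref{st:scan}. In Step~\ref{st:last} all outcomes are feasible, so $g$ decreases by a factor of at most $1+Cr$. No marginal exceeds its value at the end of Step~\ref{st:scan}, and $w(e)\le2r$. Hence (b) persists.

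Along the line of a pipage step, $\Phi=\ell-t-p(t)$, where $\ell=-\ln g$ and the first two derivatives of $p$ are $o(1)$. If $t$ is constant, $\Phi$ is convex. Otherwise, $\ell''\ge(\ell')^2$ gives $\Phi''>0$ at every critical point. In both cases the maximum is at an end. Rounding the fluid elements fairly changes $u/b$ and $V$ by at most $2\delta$, so settling costs at most $C\delta\mu$.

By submodularity, the marginal of $e$ given that slot $j$ is absent is at least $m_e(x)$. A slot move thus increases $s$ by at least $(m_e/g-w(e))/(2M)$. By \eqref{eq:slot}, this pays for the change of $y_j$ in $\Pi$. Slot moves and Step~\ref{st:round} also change $t$ by $O(r)$, while $t\le1-\eps_1/2$. In this range $\Lambda\ee^{-V}=O(1)$, and $V\le1$ implies $\Lambda=O(1)$. The change of $t$ therefore alters $U+\Pi$ by $o(1)$. For the same reason it cannot take $V$ from above $v_0+\delta$ to below $v_0$, and neither can the addition of a light element.

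By (a), a branch makes $O(1)$ slot moves, so there are $O(1)$ branches. In each run of \ascend{}, $\Phi$ varies in a range of length $O(\mu)$. Lemma~\ref{lem:ascend} gives the query bound.
\end{proof}

The next lemma shows that a stall either offers a slot move or carries information about $D$. Define
\[
Z=\frac1\mu\sum_{o\in Q}\big(m_o/g-w(o)\big)+\partial_t\Pi.
\]

\begin{lemma}\label{lem:stall}
At every stall, $Z+\partial_uU\cdot(D-\hat D)w(R)\ge5\eps$.
\end{lemma}
\begin{proof}
For $o\in R$, let $p_o$ be the change in $U+\Pi$ caused by the move of $o$, before any pipage step. Suppose first that the trial is not frozen. By concavity of $1-\ee^{-v}$,
\[
m_o/g=1-\ee^{-w(o)-\mu p_o-\gain(o)}\le1-\ee^{-w(o)}+\ee^{-w(o)}\mu p_o+\gain(o)^+.
\]
The choice of $J$ gives $\sum_Rw(o)^2\ge(1-2\eps-o(1))\mu$. Summing over $R$ and using \eqref{eq:gap}, we obtain
\[
\frac1\mu\sum_{o\in Q}\big(m_o/g-w(o)\big)+\sum_{o\in R}\ee^{-w(o)}p_o\ge\frac12-3\eps.
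\]
Since $|p_o|\le C\delta$, omitting the factors $\ee^{-w(o)}$ costs at most $C\delta$.

Now expand $p_o$ by Taylor's formula and use \eqref{eq:moments}. In a tracking trial, the second-order terms in $u$ sum to at most $C\delta$. In a diffusion trial, the second-order terms in $u$ cancel the first-order terms in $V$ by the heat equation, up to $C\delta\Lambda\ee^{-V}$. The remainders obey the same bound, since $|u(o)|/b\le\delta$ and $\Lambda w(o)\le\delta$. These errors are outweighed by the term $\eps(1-\ee^{-V})$, which contributes at most $-\eps\Lambda\ee^{-V}/2$. In both cases,
\[
\sum_{o\in R}\ee^{-w(o)}p_o\le\partial_uU\cdot u(R)+c_*+\partial_t\Pi+\eps,
\]
and the claim follows.

In a frozen trial, $\delta(m_o/g-w(o))\le\mu p_o+\gain(o)$. Moreover,
\[
\frac1\delta\sum_{o\in R}p_o\le\partial_uU\cdot u(R)+C\delta\Lambda-10\eps\Lambda w(R)+\partial_t\Pi+o(1).
\]
The claim follows from \eqref{eq:gap}, as the positive gains sum to at most $\eps\delta\mu$.
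\end{proof}

Let $\xi=\{(\hat D-D)w(R)\}$. A trial is \emph{aligned} if it is a tracking trial with $\xi\in[2b,3b]$, or if $b=a$ and $\xi\in[0,\eps b]$.

\begin{lemma}\label{lem:success}
An aligned trial either finds a good set or has a stall with $Z\le\eps$.
\end{lemma}
\begin{proof}
Assume $Z>\eps$ at every stall. By Lemma~\ref{lem:book}(b) and the definition of $\Pi$, there are no stalls after Step~\ref{st:round}. We follow one branch, in which the intervals were guessed correctly.

\emph{The slots.} At a stall in Step~\ref{st:first}, some $o\in Q$ satisfies \eqref{eq:slot} for one of its slots, since otherwise $Z\le2\kappa|Q|/M\le\eps$. Choose this slot. Then each element $e$ listed for $o$ has
\begin{equation}\label{eq:listed}
0\le\{\hat Dw(o)\}-\{\hat Dw(e)\}\le\eps/(2|Q|).
\end{equation}

For Step~\ref{st:round}, consider the following fair rounding. Draw the element of each slot, and round its probability to one of the two nearest points of $\{0,\frac12,1\}$. By Lemma~\ref{lem:book}(a), all slots receive $\frac12$ with probability at least $1-\eps$. If they do not, call the result \emph{bad} and round all slots fully. If they do, pair the two slots of each non-absorber.

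There is one exception. In Case~3 with $b=a$, we apply Lemma~\ref{lem:four} to $o_1,\dots,o_4$, aiming to make the first nonzero term $(n_i-1)u(o_i)$ positive. A failure is also called bad. On success, $\sum_i(n_i-1)u(o_i)\in[5a,\eps]$.

The probability of a bad result is at most $\eps$ in a diffusion trial. In a tracking trial it is at most $0.4+\eps$, but there $U=-c_*$ initially. The new $\Pi$ is at most $\eps$. Let $I$ indicate a bad result, and follow a result maximizing $\Phi-\mu I$. By Lemmas~\ref{lem:initial} and~\ref{lem:book}, for the rest of the trial
\begin{equation}\label{eq:margin}
\Phi-\mu I\ge(8\cdot10^{-5}-10\eps)\mu.
\end{equation}

\emph{Flatness.} Let $x$ be the state at the end of Step~\ref{st:scan}. Each $o\in R$ was either added in the scan, or satisfied at its turn
\[
m_o/g\le(1+2C_1r)w(o)+C\mu\big(|u(o)|/b+(\Lambda+|Q|)w(o)\big).
\]
During the scan $g\le\ee^{-1}+Cr$. With \eqref{eq:moments} and Lemma~\ref{lem:book}(b), this gives $\sum_O(m_o(x)-w(o)/\ee)^+\le C_\delta r$.

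Let $S_0$ be the outcome of $x$ with all blocks absent. It has probability at least $4^{-A}$. By \eqref{eq:gap}, every outcome $S$ has $\sum_Om_o(S)\ge\ee^{-1}-\rho$, while the mean is at most $\ee^{-1}+C_\delta r$. Hence $\sum_O(m_o(S_0)-m_o(x))\le C_\delta r$, and all terms of this sum are non-negative. It follows that every outcome in Step~\ref{st:last} with surplus at least $-3\mu$ is $C_\delta r$-flat. If Step~\ref{st:last} stops because $\Phi$ is large, Lemma~\ref{lem:fill} therefore yields a good set. Assume that it stops because $t\ge1-\theta'r$.

\emph{The unused capacity.} After settling, only the slots of absorbers are random. Let $S$ be an outcome in which $n_o$ slots of $o$ are present. By $w(R)+w(Q)=1$ and \eqref{eq:listed},
\[
\hat D(1-w(S))\in u+\xi+\lambda_0+\sum_{o\in Q}(1-n_o)\hat Dw(o)+[0,\eps]+\Z,
\]
where $\lambda_0\in\frac1d\Z$ is $N(R)$ minus the sum of $N$ over the bulk. A non-absorber contributes $(1-n_o)N(o)+(n_o-1)u(o)$ to the sum. If $I=0$, use Lemma~\ref{lem:structure}(c) to cancel $\lambda_0$ and the terms $(1-n_o)N(o)$ of the non-absorbers, and set $I=1$ if this fails. Take a resulting set $S$ that maximizes $s(S)-\mu I$. This quantity has decreased by at most $\eps\mu$.

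Let $S'$ be the extension of $S$ given by Lemma~\ref{lem:fill}. As $1-w(S)\le2\theta'r$ and $\theta$ is small, $s(S')\ge s(S)-\eps\mu$. For the same reason, the added elements change $\hat Dw$ by an integer up to an error of $\delta b$. Thus $\pi=\hat D(1-w(S'))$ lies in $[0,1+\delta b)$. In Case~2 with $b=a$, we add $5a$ to $\pi$. It stays in this range, because an element which does not fit exceeds the capacity by at least $1/W$.

If $I=0$, then $\pi\equiv u+\xi'\pmod1$, where $\xi'\in[-3\delta b,4\eps]$ in a diffusion trial and $\xi'\in[2b-3\delta b,11\eps]$ in a tracking trial. In the first case $\pi\le\{u-4\eps b\}+8\eps$. In the second case $\pi\le12\eps$ whenever $|u|<b$. At the end $V\le C\delta$, so each of the three final forms of $U$ gives $\pi\le U+I+13\eps$. This is also true if $I=1$. By \eqref{eq:margin},
\[
-\ln g(S')\ge1+s(S')-\pi/\hat D\ge1+(8\cdot10^{-5}-30\eps)\mu\ge1+\eps\rho.\qedhere
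\]
\end{proof}

\subsection{The search for $D$}

\begin{proof}[Proof of Proposition~\ref{prop:decision}]
By Lemma~\ref{lem:book}, there is a constant $C_4\ge1$ such that $Z\le C_4$ at all stalls. We maintain an interval of length $L$ containing $D$. Initially $L=\delta^2\eps/(2Kr)$, and by Lemma~\ref{lem:structure}(a) the interval can be guessed among $O(1)$ possibilities.

In one round, let $h=L/(2+4C_4/\eps)$. If $\min\{\eps,h/8\}\ge Ka$, use tracking trials with $b=\min\{\eps,h/8\}$. Otherwise use $b=a$, with diffusion in Case~1 and tracking in Cases~2 and~3. In either case $b\ge\min\{\eps,h/8\}/K$, so every $\hat D$ within distance $h$ of the interval satisfies \eqref{eq:admissible}.

Among these values of $\hat D$, run a trial for each multiple of $\min\{\eps b,h\}/2$. If $h>4$, use only those lying at most $2$ above a multiple of $h/2$. These are $O(1)$ trials, and one of them is aligned and has $\hat D\in[D,D+h]$.

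\emph{Mark} $\hat D$ if its trial has a stall with $\partial_uU\le-\eps/h$. Suppose no good set is found. By Lemmas~\ref{lem:success} and~\ref{lem:stall}, the aligned value is marked. By Lemma~\ref{lem:stall}, every marked value satisfies $D\le\hat D+2C_4h/\eps$. Thus, if $\hat D$ is the smallest marked value, then $D\in[\hat D-h,\hat D+2C_4h/\eps]$. This interval has length $L/2$.

Since $|\partial_uU|\le C/a$, no value can be marked once $h<\eps a/C$. A good set is therefore found within $O(\log(nW))$ rounds, and we stop after this many rounds in any case. Each round costs $O(n)$ expected queries, and there are $\polylog(nW)$ guesses in total. The random choices affect only the number of queries, because every stall is verified by a full scan. Finally, $\eps\rho\ge\eps/(2n)$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:heavy}}\label{sec:app}

The first part of the proof is a variant of the method of \cite{BV14,EN19}. The second part gains a constant over $1-\ee^{-1}$. The notation $M,\delta,Q,R$ is local to this appendix. Let $o^*$ be a heaviest element of $O$, let $M$ be a large constant, and put $\delta=1/M$.

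To \emph{serve} an element $o\in O$, guess $m_o(x)$ rounded down to a multiple of $\delta^5$. Then add the lightest element with at least this marginal, as a new block of probability $\delta$. This element weighs at most $w(o)$, and $g$ decreases by at least $\delta(m_o(x)-\delta^5)$.

Start with the empty state and $Q=\{o^*\}$, and perform $M$ rounds. In a round, first serve every member of $Q$. Then, while some $o\in O\setminus Q$ has $m_o\ge\delta^2$, add it to $Q$ and serve it, doing this at most $2M^2$ times. The algorithm only needs to guess the number of services and the rounded marginals. If the limit $2M^2$ is reached, then $g$ has decreased by at least $\delta$, and the round ends.

Otherwise, all elements of $R=O\setminus Q$ have marginals below $\delta^2$, and $Q$ never changes again. Let $x$ be the current state and $v=g(x)-\sum_{o\in Q}m_o(x)$. The services of this round decreased $g$ by at least $\delta(\sum_Qm_o(x)-\delta)$. If $v>6\delta$, guess $\hat v\in(v-\delta,v]$. Among the elements with marginals in $[\delta/n,\delta^2)$, repeatedly add one whose density $m_e/w(e)$ is within a factor $1-\delta$ of the largest, until $g$ has decreased by a further $\delta(\hat v-5\delta)$. With lazy evaluations, each element is evaluated $O(\log n)$ times.

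By \eqref{eq:gap}, all these densities are at least $(v-3\delta)/w(R)$. The further decrease is at most $\delta(v-4\delta)$, so the added weight is at most $\delta w(R)$.

Let $g_i$ be the value of $g$ after round $i$. In all cases $g_{i-1}-g_i\ge\delta(g_i-7\delta)$, and hence $g_M\le\ee^{-1}+8\delta$. The blocks of each $o\in Q\setminus\{o^*\}$ have total probability at most $1$, so a fair rounding leaves at most one of them. We obtain a set $T$ with $w(T)\le1-w(o^*)$ and $\Ex\,g(T\cup X)\le\ee^{-1}+8\delta$, where $X$ contains each of the $M$ blocks of $o^*$ independently with probability $\delta$.

Let $\gamma_j$ be the average of $g(T\cup X)$ given $|X|=j$. By submodularity, $\gamma_j$ is convex in $j$. Since $\Ex|X|=1$, we have $\gamma_1\le\ee^{-1}+8\delta$.

Suppose $\gamma_0-\gamma_1\ge\rho_0/100$. Then $\gamma_j-\gamma_1+(j-1)(\gamma_0-\gamma_1)$ is non-negative for all $j$, and at least $1$ for $j\ge1+200/\rho_0$. Therefore
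\[
\gamma_1\le\ee^{-1}+8\delta-\Pr\big[|X|\ge1+200/\rho_0\big].
\]
The probability tends to a positive limit as $M\to\infty$. So for large $M$, adding one of the blocks to $T$ gives the required feasible set.

Otherwise, $g(T)\le\ee^{-1}+8\delta+\rho_0/100$. The set $O$ can be split into at most $3/\rho_0$ parts of weight at most $w(o^*)$. One of them decreases $g(T)$ by at least $\rho_0g(T)/3$. By \cite[Theorem~3.2]{LFKK20}, MSK has a deterministic $\frac13$-approximation with $O(n)$ queries. Applying it to $S\mapsto g(T)-g(T\cup S)$ with capacity $1-w(T)$ gives a feasible set on which $g$ is at most $(1-\rho_0/9)g(T)\le(1-\rho_0/20)\ee^{-1}$.

There are $O(1)$ guesses, and the final state has $O(1)$ outcomes. The algorithm tries every feasible outcome as $T$, which covers both cases. \qed

\end{document}
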